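\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\MisC}{\mathrm{MisC}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Sharp Threshold on the Number of Pure Nodes\\ for the Recovery of Overlapping Communities}
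\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many pure nodes are needed to recover the communities of a stochastic blockmodel with overlaps (SBMO). The consistency theorem of Kaufmann, Bonald and Lelarge assumes linearly many pure nodes, degrees much larger than $\log n$, and the exact solution of a combinatorial optimization problem. We give a parameter-free polynomial-time algorithm that attains the optimal error exponent for any diverging degree, provided the number of pure nodes per community exceeds an explicit threshold. The threshold is always below $\sqrt n$, and it falls to a single node when the degree exceeds an explicit multiple of $\log n$. For generic connectivity matrices, no estimator is uniformly consistent below it.
\end{abstract}

\section{Introduction}

When communities overlap, grouping together the nodes that behave alike is only half of the recovery problem. One must also decide which groups are communities and which are intersections of communities. This decision usually rests on \emph{pure nodes}, which belong to one community only. In a network with heavy overlap such nodes may be scarce, and it is natural to ask how many are needed.

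We study this question in the stochastic blockmodel with overlaps (SBMO) of Kaufmann, Bonald and Lelarge \cite{KBL}. They show that one pure node per community makes the model identifiable. Their main theorem \cite[Section 5.2]{KBL} needs much more: each community must have more than $\epsilon n$ pure nodes, where $\epsilon>0$ is given to the estimator, and the degree parameter must satisfy $\alpha_n/\log n\to\infty$. The exact minimizer of an additive clustering criterion then misclassifies $O(n\log n/\alpha_n)$ nodes. They leave open both the relaxation of the assumption on pure nodes and the analysis of a tractable procedure.

We identify a critical number $m_n^*$ of pure nodes. Above it, a polynomial-time algorithm that is given only the graph finds the number of communities and misclassifies an exponentially small fraction of the nodes, with the optimal exponent, however slowly $\alpha_n$ diverges (Theorem~\ref{thm:main}). Below it, for generic parameters, every estimator misclassifies a positive fraction of the nodes on some instance (Theorem~\ref{thm:lower}). Some patterns of overlap need no pure node at all. For each of the others there is an explicit constant $a^*$ such that the required number is
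\[
\begin{array}{ll}
n^{1/2-o(1)} & \text{if } \alpha_n=o(\log n),\\[2pt]
n^{\gamma(a)+o(1)}, \text{ with an explicit } \gamma(a)\in(0,1/2), & \text{if } \alpha_n\sim a\log n,\ 0<a<a^*,\\[2pt]
1 & \text{if } \liminf \alpha_n/\log n>a^*.
\end{array}
\]
Near the threshold, in the first two regimes, the pure nodes are far outnumbered by mixed nodes that resemble them by chance. The algorithm therefore has to establish their presence without locating them.

Section~\ref{sec:model} presents the model and describes its competing interpretations. Section~\ref{sec:related} discusses earlier work. The threshold is defined in Section~\ref{sec:threshold}. Section~\ref{sec:algo} contains the algorithm, the main theorems and their proofs, and Section~\ref{sec:example} works out an example. The supporting results are proved in the appendices.

\paragraph{Notation}
Vectors are rows, $e_1,\dots,e_K$ is the canonical basis of $\R^K$, and $\mathbf 1$ is the all-ones vector. A matrix $M$ has rows $M_i$, spectral norm $\|M\|$, Frobenius norm $\|M\|_F$ and pseudo-inverse $M^+$. For $k\in\N^T$ we write $|k|=\sum_tk_t$, $k!=\prod_tk_t!$ and $\lambda^k=\prod_t\lambda_t^{k_t}$. The product Poisson law with mean $\lambda\in\R_+^T$ is $\pi(k;\lambda)=e^{-\sum_t\lambda_t}\lambda^k/k!$. Total variation distance is denoted by $\TV$. The constants $c,C>0$ may depend on the model but not on $n$, and ``w.h.p.'' means with probability tending to one.

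\section{The stochastic blockmodel with overlaps}\label{sec:model}

\subsection{The model}

Fix $K\ge2$ and let $\cC=\{0,1\}^K\setminus\{0\}$. Node $i$ has a deterministic \emph{type} $Z_i\in\cC$, which lists its communities. We observe a symmetric matrix $\hat A$ whose entries $(\hat A_{i,j})_{i\le j}$ are independent Bernoulli variables, with mean
\[
A=\frac{\alpha_n}{n}ZBZ^T .
\]
Let $n_z$ be the number of nodes of type $z$, and let $m_n=\min_l n_{e_l}$ be the smallest number of pure nodes in a community. We often write $\alpha$ for $\alpha_n$. The following assumptions are in force throughout.
\begin{itemize}
\item[] (H1) $B$ is a fixed symmetric invertible matrix with non-negative entries, $\alpha_n\to\infty$ and $\alpha_n/n\to0$.
\item[] (H2) $n_z/n\to\beta_z\ge0$ for all $z\in\cC$, and the set $\cT=\{z:\beta_z>0\}$ spans $\R^K$.
\end{itemize}
We call the elements of $\cT$ \emph{bulk types}. The remaining $o(n)$ nodes have arbitrary types. The spanning condition says that the overlap matrix $O=\lim Z^TZ/n$ is invertible. The setting of \cite{KBL} is the special case in which $e_1,\dots,e_K\in\cT$ and $n_z=0$ for $z\notin\cT$.

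\subsection{Performance metric}

We use the loss of \cite{KBL}. For $\hat Z\in\{0,1\}^{n\times\hat K}$, set $\MisC(\hat Z,Z)=n$ if $\hat K\ne K$, and otherwise
\[
\MisC(\hat Z,Z)=\min_P|\{i:\hat Z_iP\ne Z_i\}|,
\]
where $P$ ranges over permutation matrices.

\subsection{Identifiability}

The nodes of bulk type may be explained by several systems of communities.

\begin{definition}
A \emph{frame} is an invertible matrix $F\in\R^{K\times K}$ such that $tF^{-1}\in\cC$ for all $t\in\cT$ and $FBF^T$ has non-negative entries. Frames that differ by the order of their rows are identified. We let $\cC_F=\{zF:z\in\cC\}$.
\end{definition}

The identity $\Id$ is a frame, and there are finitely many frames because $\cT$ spans $\R^K$. If the rows of $Y$ lie in $\cC_F$, then $YBY^T=(YF^{-1})(FBF^T)(YF^{-1})^T$ defines a SBMO with membership matrix $YF^{-1}$. Its pure nodes are those for which $Y_i$ is a row of $F$.

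Two distinct frames $F,F'$ share the types $\cS=\cC_F\cap\cC_{F'}\supseteq\cT$. A \emph{witness} of the pair is a row of $F$ or of $F'$ that is not in $\cS$. It is thus a type that is pure in one frame and impossible in the other.

\begin{example}\label{ex:triangle}
As in \cite[Section 2.3]{KBL}, take $\cT=\{110,011,101\}$ with equal proportions, and let $B=\Id$. In a frame $F$, the support of $tF^{-1}$ cannot be contained in that of $t'F^{-1}$ for distinct $t,t'\in\cT$, since this would give $1=t'Bt^T\ge tBt^T=2$. So these supports are the three pairs or the three singletons. Hence there are two frames: the identity, and the frame in which the bulk types are three disjoint communities. Here $\cS=\cT$ and the witnesses are $e_1,e_2,e_3$.

If $111$ is added to $\cT$, the only non-zero linear forms with values in $\{0,1\}$ on $\cT$ are the three coordinates. The identity is then the only frame.
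\end{example}

\section{Related work}\label{sec:related}

\paragraph{Models}
A SBMO is a stochastic blockmodel whose blocks are the types, a reduction noted in \cite{AS,KBL}. For blocks of linear size, Abbe and Sandon \cite{AS} found the exact recovery threshold. Yun and Prouti\`ere \cite{YP} found the optimal error exponent and attained it in polynomial time, for any diverging degree and without knowing the parameters; see \cite{APY,LWY} for later developments. When all types present have linear size, the exponent in Theorem~\ref{thm:main} is theirs, and we do not claim it as new. These results do not say which frame is the right one when pure nodes are rare, and a wrong frame misclassifies a positive fraction of the nodes.

\paragraph{Algorithms}
For continuous memberships \cite{ABFX,ZLZ}, pure nodes can be located as corners of the spectral embedding \cite{JKL,MSC}. The cone method of Mao, Sarkar and Chakrabarti \cite{MSC} needs one pure node per community, but its row-wise eigenvector bounds assume degrees of order at least $(\log n)^{2\xi}$ with $\xi>1$. Majmudar and Vavasis \cite{MV} dispense with pure nodes for Dirichlet memberships in weighted graphs. We know of no earlier guarantee for the SBMO with $o(n)$ pure nodes at sub-logarithmic degree, and of no earlier sharp threshold on their number. Our first steps use standard tools: graph splitting \cite{AS}, trimmed spectral clustering \cite{YP,LLV}, and the enumeration of binary factorizations, in the spirit of \cite{SHL}. The last step is a likelihood refinement, as in \cite{AS,YP}.

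\paragraph{Sparse mixtures}
The formula for our threshold has the form of the detection boundary of Ingster \cite{Ing} and Donoho and Jin \cite{DJ}, which was extended to Poisson and general mixtures in \cite{ACW,CW,Kot}. Those papers treat independent observations with a known null law; \cite{LMM} allows an unknown location. Here the observations come from a graph with unknown labels, and the null is a mixture whose weights and means are unknown. We remove these nuisance parameters by combining Robbins' identity for Poisson mixtures \cite{Rob} with annihilating polynomials, a classical device of the method of moments \cite{Lin}.

\section{The critical number of pure nodes}\label{sec:threshold}

A node of type $y$ has about $\alpha\mu_{y,t}$ neighbours of type $t\in\cT$, where $\mu_{y,t}=\beta_t\,yBt^T$. For $y$ in some $\cC_F$, the vector $\mu_y$ is non-negative, and the deviations of these counts are governed by
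\[
I_y(x)=\sum_{t\in\cT}\Big(x_t\log\frac{x_t}{\mu_{y,t}}-x_t+\mu_{y,t}\Big),\qquad x\in\R_+^{\cT}.
\]
This function is convex and lower semicontinuous, and vanishes only at $\mu_y$. It is finite and continuous on the set of $x$ whose support is contained in that of $\mu_y$, and infinite elsewhere. By (H1) and (H2), the map $y\mapsto\mu_y$ is injective.

\begin{definition}\label{def:threshold}
For a pair of distinct frames with shared types $\cS$, let $J=\min_{z\in\cS}I_z$. For a witness $y$ of this pair and $\ell\ge0$, let
\[
\kappa_y(\ell)=\min\Big\{\frac{\ell-J(\mu_y)}2,\ \inf_x\Big[I_y(x)+\frac{(\ell-J(x))_+}2\Big]\Big\}.
\]
With $F\ne F'$ ranging over pairs of frames and $y$ over their witnesses, set
\[
\kappa(\ell)=\max_{F\ne F'}\min_y\kappa_y(\ell),\qquad
\ell^*=\min_{F\ne F'}\max_yJ(\mu_y).
\]
The \emph{critical number of pure nodes} is
\[
m_n^*=\exp\big(\alpha_n\kappa(\ell_n)\big),\qquad\text{where }\ \ell_n=\frac{\log n}{\alpha_n}.
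\]
If there is only one frame, we set $m_n^*=0$.
\end{definition}

To interpret the formula, consider the nodes whose neighbour counts are close to $\alpha x$. Of $m$ nodes of type $y$, about $me^{-\alpha I_y(x)}$ are there. The shared types contribute up to $ne^{-\alpha J(x)}$ nodes, with fluctuations of the order of the square root of this number. The infimum gives the smallest $m$ for which the first quantity exceeds both $1$ and these fluctuations at some $x$. The other term matters only when $\ell<J(\mu_y)$. In that case no node of shared type comes near $\alpha\mu_y$, and $\kappa_y(\ell)$ is negative.

The following properties are proved in Appendix~\ref{app:frames}.

\begin{proposition}\label{prop:frames}
Assume that there are at least two frames.
\begin{enumerate}
\item Every pair of distinct frames has a witness.
\item If $y$ is a row of a frame $F$, there is $t_y\in\cT$ such that $0\le yBz^T\le t_yBz^T$ for all $z\in\cC_F$. For every witness $y$, one has $J\le I_y+C$ and $0<J(\mu_y)<\infty$.
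\item The function $\kappa$ is continuous, $\ell/2-C\le\kappa(\ell)\le(\ell-\ell^*)/2$, and $\kappa(\ell)>0$ for $\ell>\ell^*$.
\end{enumerate}
\end{proposition}

The error rate involves the Chernoff--Hellinger divergence of \cite{AS}. For $0<s<1$, let
\begin{equation}\label{eq:D}
D_s(z,z')=\sum_{t\in\cT}\big((1-s)\mu_{z,t}+s\mu_{z',t}-\mu_{z,t}^{1-s}\mu_{z',t}^s\big)
=\min_x\big[(1-s)I_z(x)+sI_{z'}(x)\big],
\end{equation}
the minimum being attained at $x_t=\mu_{z,t}^{1-s}\mu_{z',t}^s$. Define
\[
R_n=\max_{z\ne z'\in\cC}\ \inf_{0<s<1}\ n_z^{1-s}n_{z'}^s\,e^{-\alpha_nD_s(z,z')}.
\]
Since $|\cT|\ge2$, we have $ne^{-C\alpha}\le R_n\le ne^{-c\alpha}$. In the setting of \cite{KBL}, $R_n=ne^{-(D+o(1))\alpha}$ with $D=\min_{z\ne z'\in\cT}\sup_sD_s(z,z')$.

\section{The frame selection algorithm}\label{sec:algo}

\subsection{Description of the algorithm}

A small fraction of the edges is used to cluster the bulk and to list the frames. The other edges are used to choose a frame and to label the nodes. If some step is undefined, the output is arbitrary.

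\paragraph{Step 1: splitting}
Remove the loops. Let $d$ be the largest power of two not exceeding the average degree, and let $\rho=1/\log d$. Send each edge independently to a graph $\hat A^{(1)}$ with probability $\rho$, and to a graph $\hat A^{(2)}$ otherwise.

\paragraph{Step 2: spectral clustering}
In $\hat A^{(1)}$, delete all edges at nodes of degree larger than $d$, and divide the resulting matrix by $\rho$ to obtain $\tilde A$. Let $\hat U\in\R^{n\times\hat K}$ consist of orthonormal eigenvectors for the eigenvalues of $\tilde A$ larger than $d^{3/4}$ in absolute value. Place node $i$ at $\sqrt n\,\hat U_i$. As long as some node has at least $\rho n$ unassigned nodes within distance $2\rho$, form a cluster of all unassigned nodes within distance $4\rho$ of it. Call the clusters $\hat C_1,\dots,\hat C_T$, and set
\[
\hat Q_{t,t'}=\frac{n}{|\hat C_t||\hat C_{t'}|}\sum_{i\in\hat C_t,\ j\in\hat C_{t'}}\tilde A_{i,j}.
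\]

\paragraph{Step 3: candidates}
A \emph{candidate} is a matrix $G\in\{0,1\}^{T\times\hat K}$ of rank $\hat K$ such that $\hat B=G^+\hat Q(G^+)^T$ has entries at least $-d^{3/4}$ and $\|G\hat BG^T-\hat Q\|\le d^{3/4}$. Its \emph{types} are the vectors $zG^+$ with $z\in\{0,1\}^{\hat K}\setminus\{0\}$, and its \emph{pure types} are the rows of $G^+$. Let $\cY$ be the set of all types of all candidates, and let $p=|\cY|$. The centre of $y\in\cY$ is
\[
\hat\lambda_y=(1-\rho)\,y\,\hat Q\,\mathrm{Diag}(|\hat C_t|/n).
\]

\paragraph{Step 4: counting}
Let $X_i\in\N^T$ count the neighbours of $i$ in each cluster, in the graph $\hat A^{(2)}$. We compute two statistics for each $y\in\cY$.

The \emph{peak statistic} detects types that stand out. Let $\cB_y^-$ and $\cB_y^+$ be the sup-norm balls with centre $\hat\lambda_y$ and radii $\rho d$ and $\sqrt\rho\,d$. Set
\[
N_y^\pm=|\{i:X_i\in\cB_y^\pm\}|,\qquad
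\hat w_y=\begin{cases}N_y^-&\text{if }2N_y^->N_y^+,\\0&\text{otherwise.}\end{cases}
\]

The \emph{moment statistic} detects types that are hidden by others. Let $N(k)=|\{i:X_i=k\}|$ and $\cK=\{k\in\N^T:\|k\|_\infty\le\min(d,\log n)^2\}$. For a polynomial $f(u)=\sum_hf_hu^h$ in $T$ variables, let
\[
\Phi_k(f)=\sum_hf_h\frac{(k+h)!}{k!\,d^{|h|}}N(k+h).
\]
Let $\cP_y$ be the set of polynomials $q$ of degree at most $p$, with coefficients at most $\rho^{-1/2}$ in absolute value, such that $q(\hat\lambda_y/d)=1$. For $k\in\cK$, set
\[
\hat M_y(k)=\min_{q\in\cP_y}\Phi_k(q^2),\qquad
\hat\Delta(k)=e^{\sqrt d}\max_{|h|\le2p}\sqrt{1+N(k+h)}.
\]

We say that $y$ is \emph{detected} if $\hat w_y>0$ or if $\hat M_y(k)>\hat\Delta(k)$ for some $k\in\cK$. Let $\underline\pi_y(k)$ be the minimum of $\pi(k;\lambda)$ over non-negative $\lambda\in\cB_y^-$. Our upper confidence bound on the number of nodes of type $y$ is
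\[
\hat u_y=\min\Big\{2N_y^-,\ \min_{k\in\cK:\ \underline\pi_y(k)>0}\frac{2(\hat M_y(k)+\hat\Delta(k))}{\underline\pi_y(k)}\Big\}.
\]

\paragraph{Step 5: selection}
Among the candidates whose types include all detected types, select one, $G$, for which the minimum of $\hat u_y$ over its pure types is largest.

\paragraph{Step 6: assignment}
Let $\tilde\lambda_y=\hat\lambda_y+\rho d\,\mathbf 1$. For each node $i$, let $\hat Z_i$ be a non-zero binary vector $z$ whose type $y=zG^+$ maximizes $\hat w_y\,\pi(X_i;\tilde\lambda_y)$.

\medskip
On the event of Lemma~\ref{lem:first} below, $\hat K$, $T$ and $p$ are bounded in terms of $K$, and $|\cK|=(\log n)^{O(1)}$. Each $\hat M_y(k)$ is the minimum of a quadratic form on a polytope of bounded dimension with boundedly many faces, and is found by solving a linear system on each face. The cost is therefore one eigendecomposition and $O(n^2)$ further operations, with a constant that depends on $K$. Stopping after $n^3$ further operations makes the running time polynomial on every input.

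\subsection{Consistency and optimality}

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and suppose that for some $\delta>0$ and all large $n$,
\[
m_n\ge e^{\delta\alpha_n}m_n^*.
\]
Then for every $\epsilon>0$, with probability tending to one,
\[
\hat K=K\qquad\text{and}\qquad\MisC(\hat Z,Z)\le e^{\epsilon\alpha_n}R_n .
\]
If moreover $\alpha_n/\log n\to\infty$ and $n_z=0$ for $z\notin\cT$, then for every $r>0$ and $n$ large enough, $\MisC(\hat Z,Z)=0$ with probability at least $1-n^{-r}$.
\end{theorem}

By Proposition~\ref{prop:frames}, $m_n^*\le\sqrt n\,e^{-c\alpha_n}$. The last statement therefore applies under the assumptions of the main theorem of \cite{KBL}. It replaces their error bound by zero, at the same confidence level.

For the converse, fix $B$ and $\beta$, with $\beta_y=0$ for all $y\notin\cT$. Let $\Theta_n(m)$ be the set of SBMO with parameters $(FBF^T,Z)$, where $F$ is a frame, $|n_z/n-\beta_{zF}|\le\alpha_n^{-1/4}$ for all $z\in\cC$, and every community has at least $m$ pure nodes. A change of frame leaves $m_n^*$ unchanged. So Theorem~\ref{thm:main}, applied to a worst-case sequence, shows that the algorithm is uniformly consistent on $\Theta_n(m)$ when $m\ge e^{\delta\alpha_n}m_n^*$. The matching lower bound uses the following condition.
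\begin{itemize}
\item[] (G) For each pair of distinct frames, $zBt^T>0$ for all $z\in\cS$ and $t\in\cS\setminus\cT$.
\end{itemize}
For a given $\cT$, this can fail only if $B$ lies in a finite union of hyperplanes. It is vacuous in Example~\ref{ex:triangle}.

\begin{theorem}\label{thm:lower}
Assume that there are at least two frames. There exist $c,C>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat Z}\ \sup_{\Theta_n(m)}\bP\big(\MisC(\hat Z,Z)\ge cn\big)\ge\frac12
\]
for every sequence of integers $m\ge1$ that satisfies one of the following conditions:
\begin{enumerate}
\item[(i)] $m\le\sqrt n\,e^{-C\alpha_n}$;
\item[(ii)] (G) holds and $m\le e^{-\delta\alpha_n}m_n^*$ for some $\delta>0$.
\end{enumerate}
\end{theorem}

Combining the two theorems with Proposition~\ref{prop:frames} gives the regimes announced in the introduction, with $a^*=1/\ell^*$ and $\gamma(a)=a\kappa(1/a)$.

\begin{corollary}
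The conclusion of Theorem~\ref{thm:main} holds in each of the following cases:
\begin{enumerate}
\item there is only one frame, even if $m_n=0$;
\item $m_n\ge\sqrt n$;
\item $m_n\ge1$ and $\liminf\alpha_n/\log n>a^*$.
\end{enumerate}
Suppose that there are several frames. If $\alpha_n=o(\log n)$, the threshold on $m$ for uniform consistency on $\Theta_n(m)$ is $n^{1/2-o(1)}$. If (G) holds and $\alpha_n\sim a\log n$ with $0<a<a^*$, it is $n^{\gamma(a)+o(1)}$, and $0<\gamma(a)<1/2$.
\end{corollary}

Finally, the rate $R_n$ is optimal in the same sense as in \cite{YP}: it is a lower bound on the expected error when the types are random. The proof is in Appendix~\ref{app:rate}.

\begin{proposition}\label{prop:rate}
If the rows of $Z$ are drawn independently with probabilities $n_z/n$, every estimator satisfies $\bE[\MisC(\hat Z,Z)]\ge e^{-o(\alpha_n)}R_n$, even if it knows $B$, $\alpha_n$ and these probabilities.
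\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

The expected average degree is of order $\alpha$. By Chernoff's bound, outside an event of probability $e^{-cn}$, the number $d$ takes one of two deterministic values of order $\alpha$. A union bound over these two values allows us to treat $d$ as deterministic.

The proof uses four lemmas, established in Appendix~\ref{app:key}. The first concerns $\hat A^{(1)}$ only.

\begin{lemma}[First graph]\label{lem:first}
Let $r\ge1$. With probability $1-O(n^{-r}+e^{-d/2})$, the following statements hold, with deterministic bounds on all error terms.
\begin{enumerate}
\item $\hat K=K$, and the clusters can be indexed by a set $\cT'$, with $\cT\subseteq\cT'\subseteq\cC$, so that $|\hat C_t|/n=\beta_t+o(1)$.
\item Let $G_0$ be the matrix with rows $t\in\cT'$. It is a candidate, and every candidate equals $G_0F^{-1}$ for a frame $F$. The type of this candidate associated with $z\in\cC$ is $zFG_0^+$. From now on we denote the type $yG_0^+$ simply by $y$, so that $\cC\subseteq\cY$.
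\item For $y\in\cY$, let $\lambda_{y,t}=(1-\rho)\frac\alpha n\sum_{j\in\hat C_t}yBZ_j^T$. Then $\hat\lambda_y=\lambda_y+O(d^{2/3})$ and $\lambda_y/\alpha=\mu_y+o(1)$, where vectors indexed by $\cT$ are padded with zeros.
\item The graph $\hat A^{(1)}$ has $O(n\alpha)$ edges and maximum degree $O(\rho\alpha+\log n)$.
\end{enumerate}
\end{lemma}

We fix an arbitrary sequence of graphs $\hat A^{(1)}$ with these properties and condition on it. It suffices to prove the result along a subsequence of any given subsequence. We may thus assume that $\cT'$ and the set of candidates do not depend on $n$, and that $\ell_n\to\ell\in[0,\infty]$. We set $n_y=0$ for $y\notin\cC$.

\begin{lemma}[Neighbour counts]\label{lem:counts}
The coordinates of $X_i$ are independent, each is a sum of independent Bernoulli variables, and $\bE X_i=\hat\lambda_{Z_i}+o(\rho d)$ uniformly in $i$. If $z\in\cC$, $y\in\cY$ and $\zeta<I_z(\mu_y)$, then for $n$ large, every node $i$ of type $z$ satisfies $\bP(X_i\in\cB_y^+)\le e^{-\zeta\alpha}$.
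\end{lemma}

Let $b_y=|\{i:Z_i\ne y,\ X_i\in\cB_y^+\}|$ be the number of nodes of other types that fall near the centre of $y$.

\begin{lemma}[Peak statistic]\label{lem:peak}
W.h.p., for all $y\in\cY$, one has $2N_y^-\ge n_y$ and $\hat w_y\le2n_y$, and $b_y<n_y/2$ implies $\hat w_y\ge n_y/2$.
\end{lemma}

Let $\Lambda_y(k)=n_y\pi(k;\lambda_y)$ for $y\in\cC$, let $\Lambda_y=0$ otherwise, and let $\Lambda=\sum_y\Lambda_y$. The next lemma is the key to the threshold. It separates $\Lambda_y$ from the other components down to about the level $\sqrt\Lambda$ of the sampling noise, although the means $\lambda_z$ are known only up to $O(d^{2/3})$.

\begin{lemma}[Moment statistic]\label{lem:moment}
With probability $1-O(e^{-d/3})$, for all $y\in\cY$ and $k\in\cK$,
\[
\tfrac12\Lambda_y(k)-\hat\Delta(k)\le\hat M_y(k)\le2\Lambda_y(k)+\hat\Delta(k)
\qquad\text{and}\qquad
\hat\Delta(k)\le e^{2\sqrt d}\sqrt{1+\Lambda(k)}.
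\]
\end{lemma}

We also use a consequence of Stirling's formula. If $x\in\R_+^\cT$ is fixed and $\lambda^{(n)}\ge0$ satisfies $\lambda^{(n)}/\alpha\to\mu_y$, then
\begin{equation}\label{eq:stirling}
\alpha^{-1}\log\pi(\lfloor\alpha x\rfloor;\lambda^{(n)})\to-I_y(x)\in[-\infty,0].
\end{equation}
If $\ell>0$, then $\alpha=O(\log n)$, so that $\lfloor\alpha x\rfloor\in\cK$ for $n$ large.

\paragraph{The right frame is selected}
When the conclusions of Lemmas~\ref{lem:peak} and~\ref{lem:moment} hold, no type with $n_y=0$ is detected, and $\hat u_y\ge n_y$ for all $y$. The frame $\Id$ is then eligible in Step 5, with a score of at least $m_n$.

Let $F\ne\Id$ be a frame that gives a candidate, and let $\cS$ and $J$ refer to the pair $(\Id,F)$. Let $\cE$ be the event that these conclusions hold and $F$ is selected. Suppose, for a contradiction, that $\bP(\cE)\ge c$ along a subsequence. Along a further subsequence, a fixed witness $y$ satisfies
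\begin{equation}\label{eq:hyp}
\log m_n\ge\alpha(\kappa_y(\ell_n)+\delta),
\end{equation}
and in particular $m_n\ge1$.

On $\cE$, no $z\in\cC\setminus\cS$ is detected, so Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:undetected}
\Lambda_z(k)\le4\hat\Delta(k)\qquad(z\in\cC\setminus\cS,\ k\in\cK).
\end{equation}
Writing $\Lambda_\cS=\sum_{z\in\cS}\Lambda_z$, we obtain $\hat\Delta^2\le e^{4\sqrt d}(1+\Lambda_\cS+4p\hat\Delta)$. Hence, for $n$ large,
\begin{equation}\label{eq:noise}
\hat\Delta(k)\le e^{5\sqrt d}\sqrt{1+\Lambda_\cS(k)}\qquad(k\in\cK).
\end{equation}
We also have on $\cE$
\begin{equation}\label{eq:witness}
m_n\,\underline\pi_y(k)\le4\hat\Delta(k)\qquad(k\in\cK).
\end{equation}
Indeed, if $y$ is a row of $\Id$, this follows from \eqref{eq:undetected} and $\lambda_y\in\cB_y^-$. If $y$ is a row of $F$, then $\Lambda_y=0$, so $\hat M_y\le\hat\Delta$, and \eqref{eq:witness} follows from $\hat u_y\ge m_n$.

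\emph{Case 1: $\ell\ge J(\mu_y)$.} Then $\ell>0$. Taking $x=\mu_y$ in Definition~\ref{def:threshold} shows that $\kappa_y(\ell_n)$ equals the infimum there, up to $o(1)$. If $\ell<\infty$, let $x$ attain this infimum at $\ell$ to within $\delta/4$. If $\ell=\infty$, let $x$ minimize $I_y-J/2$ over $\{I_y<\infty\}$ to within $\delta/4$; this function is bounded below by Proposition~\ref{prop:frames}. In both cases $I_y(x)$ and $J(x)$ are finite, and \eqref{eq:hyp} gives, for $n$ large,
\[
\log m_n\ge\alpha\big(I_y(x)+\tfrac12(\ell_n-J(x))_++\delta/2\big).
\]
On the other hand, \eqref{eq:stirling}, \eqref{eq:noise} and \eqref{eq:witness} at $k=\lfloor\alpha x\rfloor$ give
\[
\log m_n\le\alpha\big(I_y(x)+\tfrac12(\ell_n-J(x))_++o(1)\big),
\]
a contradiction.

\emph{Case 2: $\ell<J(\mu_y)$.} We show that $\bE b_y\to0$. Let $z\in\cC\setminus\{y\}$. If $I_z(\mu_y)>\ell$, the contribution of type $z$ to $\bE b_y$ tends to zero by Lemma~\ref{lem:counts}. Otherwise $0<I_z(\mu_y)\le\ell<\infty$ and $z\notin\cS$. By lower semicontinuity, there is $\theta\in(0,1)$ such that $x=(1-\theta)\mu_y+\theta\mu_z$ satisfies $J(x)>\ell$. At $k=\lfloor\alpha x\rfloor$ we then have $\Lambda_\cS(k)\to0$, so \eqref{eq:undetected} and \eqref{eq:noise} give $\Lambda_z(k)\le8e^{5\sqrt d}$. This inequality is deterministic, and it holds because $\cE$ is not empty. By \eqref{eq:stirling} and convexity,
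\[
\log n_z\le\alpha(I_z(x)+o(1))\le\alpha\big((1-\theta)I_z(\mu_y)+o(1)\big).
\]
By Lemma~\ref{lem:counts}, the contribution of type $z$ again tends to zero.

So $b_y=0$ w.h.p. But this is incompatible with $\cE$. If $y$ is a row of $\Id$, then $n_y\ge1$ and $\hat w_y>0$, so a type outside $\cC_F$ is detected. If $y$ is a row of $F$, then $N_y^-=0$, so $\hat u_y\le0<m_n$. This is again a contradiction, and we conclude that $\Id$ is selected w.h.p.

\paragraph{The number of errors}
Call $z\in\cC$ \emph{large} if $n_z>e^{\epsilon\alpha}R_n$; we may assume that the set of large types does not depend on $n$. The other types contain at most $2^Ke^{\epsilon\alpha}R_n$ nodes in total.

Let $z$ be large. We first check that $\bE b_z=o(n_z)$. A type $z'$ with $I_{z'}(\mu_z)=\infty$ contributes $o(n_z)$ by Lemma~\ref{lem:counts}, since $n_z\ge ne^{-C\alpha}$. For any other $z'\ne z$, the definition of $R_n$ gives $s\in(0,1)$ with $(n_{z'}/n_z)^se^{-\alpha D_s(z,z')}<e^{-\epsilon\alpha}$. As $D_s(z,z')\le sI_{z'}(\mu_z)$ by \eqref{eq:D}, we get
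\[
n_{z'}e^{-\alpha I_{z'}(\mu_z)}\le e^{-\epsilon\alpha}n_z,
\]
and Lemma~\ref{lem:counts} applies again. By Markov's inequality and Lemma~\ref{lem:peak}, w.h.p.\ $\hat w_z\ge n_z/2$ for every large $z$, and $\hat w_{z'}\le2n_{z'}$ for every $z'$.

A node $i$ of large type $z$ can then receive the label $z'\ne z$ only if
\begin{equation}\label{eq:error}
4n_{z'}\pi(X_i;\tilde\lambda_{z'})\ge n_z\pi(X_i;\tilde\lambda_z).
\end{equation}
The vectors $\tilde\lambda_z,\tilde\lambda_{z'}$ are positive and $\bE X_i\le\tilde\lambda_z$. Using $\bE[v^{X_{i,t}}]\le e^{(v-1)\bE X_{i,t}}$ for $v>0$, we obtain for $0<s\le1$
\[
\bE\Big[\Big(\frac{\pi(X_i;\tilde\lambda_{z'})}{\pi(X_i;\tilde\lambda_z)}\Big)^s\Big]
\le\exp\sum_t\Big(\tilde\lambda_{z,t}^{1-s}\tilde\lambda_{z',t}^s-\bE X_{i,t}-s(\tilde\lambda_{z',t}-\tilde\lambda_{z,t})\Big).
\]
So the expected number of nodes of type $z$ that satisfy \eqref{eq:error} is at most
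\begin{equation}\label{eq:chernoff}
n_z^{1-s}n_{z'}^s\,e^{-\alpha D_s(z,z')+o(\alpha)}.
\end{equation}
This holds uniformly for $s$ in compact subsets of $(0,1)$, and also for $s=1$ with $D_1=0$.

If $n_{z'}\le R_n$, take $s=1$. Otherwise $|\log(n_z/n_{z'})|\le C\alpha$. Since $s\mapsto D_s(z,z')$ is uniformly continuous on $(0,1)$, restricting the infimum in $R_n$ to a suitable fixed compact interval costs at most a factor $e^{\epsilon\alpha}$. In both cases, \eqref{eq:chernoff} can be made at most $e^{2\epsilon\alpha}R_n$. Markov's inequality gives $\MisC(\hat Z,Z)\le e^{3\epsilon\alpha}R_n$ w.h.p. As $\epsilon$ is arbitrary, the first statement follows.

\paragraph{Exact recovery}
Assume now that $\alpha/\log n\to\infty$ and that all types present are in $\cT$. By Lemma~\ref{lem:counts}, all the $b_y$ vanish with probability $1-O(ne^{-c\alpha})$. In that case the conclusion of Lemma~\ref{lem:peak} holds outside an event of probability $O(e^{-c\sqrt n})$, as noted in its proof. Since $\ell=0$, the last paragraph of Case 2 shows that $\Id$ is selected whenever the conclusion of Lemma~\ref{lem:moment} also holds. By \eqref{eq:chernoff} with $s=1/2$, the probability that some node satisfies \eqref{eq:error} is $O(ne^{-c\alpha})$. Applying Lemma~\ref{lem:first} with $r+1$ in place of $r$, we find that the total failure probability is $o(n^{-r})$. \qed

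\subsection{Proof of Theorem~\ref{thm:lower}}

Passing to a subsequence, fix a pair $F\ne F'$ that attains the maximum in $\kappa(\ell_n)$. Under either condition we have $1\le m\le\sqrt n\,e^{-c\alpha}$, and hence $\alpha=O(\log n)$.

Let $\bP_0$ be the following law of a pair $(\sigma,\hat A)$. The labels $\sigma_i\in\cS$ are independent, with probabilities
\[
\nu_z=\beta_z(1-|\cS|/\alpha)+1/\alpha .
\]
Given the labels, the edges are independent with probabilities $\frac\alpha n\sigma_iB\sigma_j^T$. This model is compatible with both frames. We insert the missing pure nodes one at a time, giving each a fictitious label in $\cS$. For a witness $y$, the Markov kernel $\Gamma_y$ acts on $(\sigma,\hat A)$ as follows:
\begin{enumerate}
\item pick a node $i$ uniformly at random;
\item redraw $(\hat A_{i,j})_{j\ne i}$ independently, with probabilities $\frac\alpha n\,yB\sigma_j^T$;
\item redraw $(\sigma_i,\hat A_{i,i})$ from its conditional law under $\bP_0$ given all other variables.
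\end{enumerate}
The last step is well defined by the second part of Proposition~\ref{prop:frames}. The next lemma is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
Under (i) with $C$ large enough, or under (ii), $\TV(\bP_0\Gamma_y,\bP_0)=o(1/m)$ for every witness $y$.
\end{lemma}

Start from $\bP_0$ and apply $\Gamma_y$ exactly $m$ times for each row $y$ of $F$ outside $\cS$. Markov kernels contract total variation, so by the triangle inequality the final pair $(\sigma,\hat A)$ has a law within $o(1)$ of $\bP_0$.

W.h.p.\ the picked nodes are distinct. Let $Y_i=y$ if $i$ was picked by $\Gamma_y$, and $Y_i=\sigma_i$ if $i$ was never picked. Given $Y$ and the picks, the edges with at least one unpicked end are independent, with probabilities $\frac\alpha nY_iBY_j^T$. The probability of any edge or loop among the picked nodes is $O(m^2\alpha/n)=o(1)$, both here and in the SBMO with parameters $(FBF^T,YF^{-1})$. The two graphs can therefore be coupled so as to agree w.h.p.

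This SBMO belongs to $\Theta_n(m)$ w.h.p. Indeed, each $z\in\cS$ occurs $n\nu_z+O(n^{2/3})\ge m$ times in $Y$, and each row of $F$ outside $\cS$ occurs $m$ times. Moreover, $Y$ and $\sigma$ differ in at most $Km$ rows. Thus, for any estimator,
\[
\sup_{\Theta_n(m)}\bP\big(\MisC(\hat Z,Z)\ge cn\big)\ge\bP_0\big(\MisC(\hat Z,\sigma F^{-1})\ge cn+Km\big)-o(1).
\]
The same inequality holds with $F'$ in place of $F$.

Let $\beta_{\min}=\min_{t\in\cT}\beta_t$. For every permutation matrix $P$ we have $F^{-1}P\ne F'^{-1}$, so $tF^{-1}P\ne tF'^{-1}$ for some $t\in\cT$. Hence $\MisC(\sigma F^{-1},\sigma F'^{-1})\ge(\beta_{\min}-o(1))n$ w.h.p.\ under $\bP_0$. For $c=\beta_{\min}/3$, the triangle inequality shows that the two lower bounds add up to at least $1-o(1)$. \qed

\section{The case of three communities}\label{sec:example}

We compute the threshold in Example~\ref{ex:triangle}. By symmetry it is enough to consider the witness $y=e_1$, for which $\mu_y=(1,0,1)/3$. The bulk types have means $(2,1,1)/3$, $(1,2,1)/3$ and $(1,1,2)/3$. Let $\phi(u)=u\log u-u+1$. At $x=(u,0,v)/3$,
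\[
I_y(x)=\frac{\phi(u)+\phi(v)}3,\qquad J(x)=I_y(x)+\frac{2-\max(u,v)\log2}3 .
\]
In particular,
\[
a^*=\frac3{2-\log2}\approx2.296.
\]
Both $I_y$ and $I_y-J/2$ are convex and symmetric in $(u,v)$, so we may take $u=v$ in Definition~\ref{def:threshold}. The minimum of $I_y-J/2$ is $-\sqrt2/6$. It is attained at $u=2^{-1/2}$, where $J=1/a_0$ with
\[
a_0=\frac3{4-\sqrt2\,(1+\log2)}\approx1.869.
\]
There are thus three regimes.
\begin{itemize}
\item If $\alpha_n\le a_0\log n$, then $m_n^*=\sqrt n\,e^{-\sqrt2\,\alpha_n/6}$.
\item If $\alpha_n=a\log n$ with $a_0\le a\le a^*$, then $m_n^*=n^{2a\phi(u)/3}$, where $u\in[2^{-1/2},1]$ solves $2\phi(u)+2-u\log2=3/a$.
\item If $\liminf\alpha_n/\log n>a^*$, one pure node per community is enough.
\end{itemize}

For $\alpha_n=\log n$ the threshold is about $n^{0.264}$, while about $n^{0.564}$ mixed nodes have the neighbour counts typical of a pure node. Also, exact recovery of the three bulk types requires $a\ge3/(\sqrt2-1)^2\approx17.5$ by \cite{AS}. A single pure node per community therefore settles the community structure at degrees for which polynomially many errors remain unavoidable.

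\section{Conclusion}

We have replaced the linear number of pure nodes in the consistency theorem of \cite{KBL} by an explicit threshold below $\sqrt n$. The guarantee holds at every diverging degree $\alpha_n=o(n)$, for a polynomial-time adaptive algorithm with the optimal error exponent.

The results have several limits. The number of communities is fixed and there is no degree correction. The threshold is a worst case over the frame and over the types of the $o(n)$ nodes outside the bulk. When (G) fails, we determine it only up to a factor $e^{O(\alpha_n)}$. Finally, the tuning of the algorithm is asymptotic and its constants grow quickly with $K$, so we make no claim about its performance on small networks.

\appendix

\section{Properties of frames: proof of Proposition~\ref{prop:frames}}\label{app:frames}

The first statement is the identifiability theorem of \cite{KBL} in our notation. If there is no witness, then $F'F^{-1}$ and its inverse are both binary. A non-negative matrix with a non-negative inverse has exactly one non-zero entry in each row and column. So $F'F^{-1}$ is a permutation matrix, and the frames coincide.

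For the second statement, let $y=e_lF$. Since the vectors $tF^{-1}$, $t\in\cT$, span $\R^K$, one of them, $t_yF^{-1}$, has $l$-th coordinate $1$. The inequality $0\le yBz^T\le t_yBz^T$ follows because $FBF^T$ and $zF^{-1}$ are non-negative. In particular $\mu_y\le\mu_{t_y}$, so
\[
J\le I_{t_y}\le I_y+\sum_t\mu_{t_y,t}.
\]
For a witness, $J(\mu_y)>0$ because $\mu_y\ne\mu_z$ for all $z\in\cS$.

For the third statement, each $\kappa_y$ is $\frac12$-Lipschitz. The upper bound comes from the first term in $\kappa_y$, and the lower bound from $J\le I_y+C$. Finally, let $\ell>\ell^*$ and take a pair attaining $\ell^*$. For each of its witnesses $y$, some $z\in\cS$ has $I_z(\mu_y)<\ell$. If $I_y(x_j)\to0$, then $x_j\to\mu_y$, eventually with support contained in that of $\mu_y$. Hence $\limsup J(x_j)\le I_z(\mu_y)<\ell$. The infimum in $\kappa_y(\ell)$ is therefore positive, and so is the first term. \qed

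\section{Key ingredients in the proof of Theorem~\ref{thm:main}}\label{app:key}

\subsection{Known results}

\paragraph{Trimmed graphs \cite[Theorem 2.1]{LLV}}
Consider a graph with independent edges of probabilities $p_{i,j}$, and let $d_1=n\max p_{i,j}$ and $r\ge1$. The following holds with probability at least $1-n^{-r}$. If the edges at any set of at most $10n/d_1$ nodes are deleted, and the remaining graph has maximum degree $d'$, then its adjacency matrix is within $Cr^{3/2}(\sqrt{d_1}+\sqrt{d'})$ of $(p_{i,j})$ in spectral norm.

\paragraph{Eigenvectors \cite[Lemma 5.1]{LR}}
Let $A,\tilde A$ be symmetric, where $A$ has rank $K$ and smallest non-zero singular value $s_K$. Let $U,\hat U$ contain orthonormal eigenvectors for their $K$ eigenvalues of largest absolute value. Then $\|\hat U-UV\|_F\le2\sqrt{2K}\,\|\tilde A-A\|/s_K$ for some orthogonal matrix $V$.

\paragraph{Sums of Bernoulli variables}
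The law of a sum of independent Bernoulli variables with parameters $p_j$ is within $\sum_jp_j^2$ in total variation of the Poisson law with the same mean \cite{LC}. It is unimodal, with a mode within distance $1$ of its mean \cite{Dar}.

\paragraph{Finner's inequality \cite{Fin}}
Let $f_1,\dots,f_n$ be bounded functions of independent random variables, each variable being an argument of at most two functions. Then for all $\theta\in\R$,
\[
\bE\,e^{\theta\sum_if_i}\le\prod_i\big(\bE\,e^{2\theta f_i}\big)^{1/2}.
\]
We apply this when $f_i$ depends only on the edges at node $i$. Expanding the logarithms to second order in $\theta$ gives
\begin{equation}\label{eq:var}
\Var\Big(\sum_if_i\Big)\le2\sum_i\Var(f_i).
\end{equation}
If the $f_i$ are indicators with sum $N$, then $\bE e^{\theta N}\le\exp(\frac12(e^{2\theta}-1)\bE N)$; see also \cite{GLSS}. Taking $2\theta=\pm(1+\bE N)^{-1/2}$ gives
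\begin{equation}\label{eq:tail}
\bP\big(|N-\bE N|>v\sqrt{1+\bE N}\big)\le4e^{-v/2}\qquad(v>0).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:first}: the first graph}

The expected degrees in $\hat A^{(1)}$ are $O(\rho\alpha)$, so Chernoff's bound gives the fourth statement. It also shows that a given degree exceeds $d$ with probability at most $e^{-d}$. Here $d_1=O(\rho d)$, so by Markov's inequality, more than $10n/d_1$ nodes are trimmed with probability at most $de^{-d}$. Thus, with the stated probability,
\[
\|\tilde A-A\|=O(\sqrt d/\rho),
\]
the diagonal of $A$ being negligible.

Let $O_n=Z^TZ/n$. The non-zero eigenvalues of $A$ are those of $\alpha O_n^{1/2}BO_n^{1/2}$, and are of order $\alpha$ in absolute value. Weyl's inequality gives $\hat K=K$. The columns of $ZO_n^{-1/2}/\sqrt n$ are an orthonormal basis of the range of $A$. So, for some orthogonal $V$,
\[
\|\sqrt n\,\hat U-ZO_n^{-1/2}V\|_F^2=O\big(n/(\rho^2d)\big).
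\]
Call $i$ \emph{good} if $\sqrt n\,\hat U_i$ is within $\rho$ of $Z_iO_n^{-1/2}V$. All but $O(n/(\rho^4d))=o(\rho n)$ nodes are good. The points $zO_n^{-1/2}V$, $z\in\cC$, are at mutual distance at least $c$.

A ball of radius $2\rho$ with at least $\rho n$ unassigned nodes contains an unassigned good node, of type $t$ say. The concentric ball of radius $4\rho$ contains all good nodes of type $t$ and no other good node. By induction, each cluster consists of all the good nodes of one type, together with some nodes that are not good. The procedure cannot stop while the good nodes of a bulk type are unassigned, since they lie within $2\rho$ of each other. This proves the first statement.

As $|\hat C_t|\ge\rho n$, the average of $Z_j$ over $\hat C_t$ is $t+O(1/(\rho^5d))$. Therefore
\[
\hat Q=\alpha G_0BG_0^T+O\big(\rho^{-5}+\sqrt d/\rho^2\big)=\alpha G_0BG_0^T+O(d^{2/3}).
\]
There are finitely many possible matrices $G$ and $G_0$, and $d^{2/3}\ll d^{3/4}\ll\alpha$. So for $n$ large, $G$ passes the tests of Step 3 if and only if it passes them with $\hat Q$ replaced by $G_0BG_0^T$ and with zero tolerance. The second test then says that $G$ and $G_0$ have the same range, that is, $G=G_0F^{-1}$ with $F$ invertible. In this case $G^+=FG_0^+$, and the first test says that $FBF^T$ is non-negative. This proves the second statement. Finally,
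\[
\hat\lambda_{y,t}=(1-\rho)\alpha\,yBt^T|\hat C_t|/n+O(d^{2/3})=\lambda_{y,t}+O(d^{2/3}),
\]
which gives the third. Since $yBt^T\ge0$, it also shows that $\cB_y^-$ contains non-negative vectors. \qed

\subsection{Proof of Lemma~\ref{lem:counts}: neighbour counts}

Given $\hat A^{(1)}$, the edges of $\hat A^{(2)}$ are independent, with probabilities $p_{i,i}=0$ and
\[
p_{i,j}=(1-\hat A^{(1)}_{i,j})\frac{(1-\rho)A_{i,j}}{1-\rho A_{i,j}}\qquad(i\ne j).
\]
Writing $\hat d_i$ for the degree of $i$ in $\hat A^{(1)}$, we get
\begin{equation}\label{eq:mean}
\|\bE X_i-\lambda_{Z_i}\|_1\le\sum_j|p_{i,j}-(1-\rho)A_{i,j}|=O\Big(\frac\alpha n(1+\hat d_i+\rho\alpha)\Big).
\end{equation}
This is $o(\rho d)$ by Lemma~\ref{lem:first}, and the first claim follows.

Every point of $\cB_y^+$ is $\alpha\mu_y+o(\alpha)$. For a fixed $\theta\in\R^\cT$, Chernoff's bound therefore gives
\[
\alpha^{-1}\log\bP(X_i\in\cB_y^+)\le-\sum_{t\in\cT}\big(\theta_t\mu_{y,t}-\mu_{z,t}(e^{\theta_t}-1)\big)+o(1).
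\]
The supremum of the sum over $\theta$ is $I_z(\mu_y)$. \qed

\subsection{Proof of Lemma~\ref{lem:peak}: the peak statistic}

Write $N_y^-=a_y+b_y^-$, where $a_y$ counts the nodes of type $y$ and $b_y^-$ the others. We show that w.h.p.
\begin{equation}\label{eq:peak}
a_y\ge\tfrac34n_y\qquad\text{and}\qquad b_y^-\le\tfrac14b_y .
\end{equation}
By Chebyshev's inequality, a node of type $y$ misses $\cB_y^-$ with probability $O(1/(\rho^2d))=o(1)$. The first inequality follows from Markov's inequality. If $y\in\cT$, it fails with probability $O(e^{-c\sqrt n})$ by \eqref{eq:tail}. The first inequality is trivial when $n_y=0$ and the second when $b_y=0$, which gives the bound used for exact recovery.

Now let $Z_i=z\ne y$, and choose $t\in\cT$ with $\mu_{z,t}\ne\mu_{y,t}$. The projection of $\cB_y^+$ on coordinate $t$ is at distance at least $cd$ from $\bE X_{i,t}$. By unimodality, the mass function of $X_{i,t}$ is monotone on this interval. The projection of $\cB_y^-$ contains $O(\rho d)$ integers. On the side of the mean, the projection of $\cB_y^+$ contains at least $c\sqrt\rho\,d$ further integers, each at least as likely as any of those. As the coordinates are independent,
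\[
\bP(X_i\in\cB_y^-)\le C\sqrt\rho\ \bP(X_i\in\cB_y^+),\qquad\text{so that}\qquad\bE b_y^-\le C\sqrt\rho\ \bE b_y.
\]
If $\bE b_y\le\rho^{-1/4}$, then $b_y^-=0$ w.h.p. Otherwise, w.h.p., $b_y\ge\bE b_y/2$ by \eqref{eq:tail} and $b_y^-\le\bE b_y/8$ by Markov's inequality. This proves \eqref{eq:peak}.

Assume \eqref{eq:peak}. Clearly $2N_y^-\ge n_y$. If $\hat w_y>0$, then $2a_y+b_y/2\ge2N_y^->N_y^+\ge a_y+b_y$. Hence $b_y<2a_y$ and $\hat w_y\le\frac32a_y\le2n_y$. If $b_y<n_y/2$, then $2N_y^-\ge\frac32n_y>n_y+b_y\ge N_y^+$, so $\hat w_y=N_y^-\ge n_y/2$. \qed

\subsection{Proof of Lemma~\ref{lem:moment}: the moment statistic}

Two product Poisson laws are at total variation distance at most the $\ell_1$ distance of their means. Le Cam's inequality, \eqref{eq:mean} and $\sum_i\hat d_i=O(n\alpha)$ thus give, for all $j\in\N^T$,
\[
|\bE N(j)-\Lambda(j)|\le\sum_i\TV\big(X_i,\pi(\cdot\,;\lambda_{Z_i})\big)=O(d^2).
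\]
The errors of Step 2 do not enter this bound: they only affect the vectors $\lambda_z$, which are common to all nodes of a type.

Apply \eqref{eq:tail} with $v=d$ and take a union bound over the $d^{O(1)}$ vectors $j$ with $\|j\|_\infty\le d^2+2p$. With probability $1-O(e^{-d/3})$, all of them satisfy
\[
|N(j)-\Lambda(j)|\le Cd^2\sqrt{1+\Lambda(j)} .
\]
On this event, $1+N(j)$ and $1+\Lambda(j)$ are within a factor $O(d^4)$ of each other. Hence $|N(j)-\Lambda(j)|\le d^{O(1)}\sqrt{1+N(j)}$.

We now use Robbins' identity
\begin{equation}\label{eq:robbins}
\frac{(k+h)!}{k!}\,\pi(k+h;\lambda)=\lambda^h\,\pi(k;\lambda).
\end{equation}
It shows that $\Lambda(k+h)\le d^{O(1)}\Lambda(k)$ for $|h|\le2p$, which gives the bound on $\hat\Delta(k)$.

For $k\in\cK$ and $q\in\cP_y$, the statistic $\Phi_k(q^2)$ is a combination of boundedly many $N(k+h)$, with coefficients of size $d^{O(1)}$. Replacing $N$ by $\Lambda$ and using \eqref{eq:robbins}, we obtain for $n$ large, simultaneously for all such $k$ and $q$,
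\begin{equation}\label{eq:form}
\Big|\Phi_k(q^2)-\sum_{z\in\cC}q(\lambda_z/d)^2\Lambda_z(k)\Big|\le\hat\Delta(k).
\end{equation}
Every $q\in\cP_y$ satisfies $q(\lambda_y/d)=1+O(\rho^{-1/2}d^{-1/3})$, so $q(\lambda_y/d)^2\in[\frac12,2]$. The other terms of the sum are non-negative, and the lower bound on $\hat M_y(k)$ follows.

For the upper bound, choose for each $z\in\cC\setminus\{y\}$ a coordinate $t(z)$ in which $\mu_z$ and $\mu_y$ differ, and let
\[
q(u)=\prod_{z\in\cC\setminus\{y\}}\frac{d\,u_{t(z)}-\lambda_{z,t(z)}}{\hat\lambda_{y,t(z)}-\lambda_{z,t(z)}} .
\]
The denominators are of order $d$ in absolute value, so $q$ has bounded coefficients and belongs to $\cP_y$. It vanishes at $\lambda_z/d$ for every $z\in\cC\setminus\{y\}$. Inserting it in \eqref{eq:form} gives $\hat M_y(k)\le2\Lambda_y(k)+\hat\Delta(k)$. \qed

\section{Proofs for the lower bounds}

\subsection{Proof of Lemma~\ref{lem:kernel}: inserting one pure node}\label{app:kernel}

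Fix $i$ and the labels $(\sigma_j)_{j\ne i}$. Let $Q_z$ be the law of a vector $a=(a_j)_{j\ne i}$ of independent Bernoulli variables with parameters $\frac\alpha nzB\sigma_j^T$, and let $Q_0=\sum_{z\in\cS}\nu_zQ_z$. Let $L_i$ be the ratio $Q_y(a)/Q_0(a)$ at $a=(\hat A_{i,j})_{j\ne i}$. Then $\bP_0\Gamma_y$ has density $\frac1n\sum_iL_i$ with respect to $\bP_0$. Comparing $Q_y$ with $Q_{t_y}$, where $t_y$ is given by Proposition~\ref{prop:frames}, we see that $L_i\le e^{C_0\alpha}$ for a constant $C_0$.

\paragraph{Reduction to one node}
Let $f_i=\min(L_i,n/m)$, $\bar f=\frac1n\sum_if_i$ and
\[
H=\bE_0\big[L_1\min(m,\,m^2L_1/n)\big].
\]
Then $m\,\bE_0[L_1-f_1]\le H$ and $m^2\,\bE_0[f_1^2]/n\le H$. Since $\bE_0L_1=1$,
\[
\TV(\bP_0\Gamma_y,\bP_0)\le\bE_0[L_1-f_1]+\tfrac12\sqrt{\Var_0(\bar f)}.
\]
By \eqref{eq:var}, applied conditionally on $\sigma$, we have $\bE_0[\Var_0(\bar f\mid\sigma)]\le2H/m^2$. Next,
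\[
\bE_0[f_i\mid\sigma]=\sum_aQ_{\sigma_i}(a)\min\big(Q_y(a)/Q_0(a),\,n/m\big).
\]
As $\nu_z\ge1/\alpha$, each term is at most $\alpha Q_y(a)$, and the sum is at most $\alpha$. Change one label $\sigma_j$, with $j\ne i$. The terms with $a_j=0$ are multiplied by $1+O(\alpha/n)$. The terms with $a_j=1$ add up to $O(\alpha^2/n)$, both before and after the change. So changing one label changes $\bE_0[\bar f\mid\sigma]$ by $O(\alpha^2/n)$. By the Efron--Stein inequality, the variance of $\bE_0[\bar f\mid\sigma]$ is $O(\alpha^4/n)=o(1/m^2)$.

It remains to prove that $H\to0$. Under (i) with $C=C_0$, this follows from $H\le m^2e^{C_0\alpha}/n$.

\paragraph{The bound under (ii)}
The quantity $H$ is the expectation of $\min(m,m^2L_1/n)$ when $a$ is drawn from $Q_y$. Outside an event of probability $o(1/n)$, each label $z$ occurs $n\nu_z+O(n^{2/3})$ times. We may therefore fix an arbitrary sequence of labels with this property.

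The ratio $L_1$ depends on $a$ only through the vector $k\in\N^\cS$ of the numbers of neighbours with each label. The coordinates of $k$ are independent binomial variables; let $q_y(k)$ be their joint mass function. We must bound
\[
\sum_kq_y(k)\min\big(m,\,m^2L_1(k)/n\big).
\]
The minimum is at most $e^{C_0\alpha}$, because $m^2\le n$. By Chernoff's bound, the terms with $|k|>C_1\alpha$ contribute $o(1)$ for $C_1$ large enough. There remain $\alpha^{O(1)}$ terms, so it suffices to show that the largest is at most $e^{-c\alpha}$.

Let $k$ index the largest term, and pass to a subsequence along which $k/\alpha\to x$. Chernoff's bound gives $\limsup\alpha^{-1}\log q_y(k)\le-I_y(x)$, where $I_y(x)=\infty$ if $x$ has a non-zero coordinate outside $\cT$. If $I_y(x)=\infty$, we are done.

Otherwise, let $x_\theta=(1-\theta)x+\theta\mu_y$, and choose $z\in\cS$ with $J(x_\theta)=I_z(x_\theta)$ along a sequence $\theta\downarrow0$. The vector $x_\theta$ has the same support as $\mu_y$, and $J(x_\theta)<\infty$. So the support of $\mu_z$ contains that of $\mu_y$. This has two consequences. First, letting $\theta\to0$ in Definition~\ref{def:threshold} gives
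\begin{equation}\label{eq:kappa}
\kappa_y(\ell_n)\le I_y(x)+\tfrac12(\ell_n-I_z(x))_+ .
\end{equation}
Second, together with (G), it shows that $zBt^T>0$ for every $t\in\cS$ such that $yBt^T>0$. We may assume $q_y(k)>0$, and then
\[
\log L_1(k)\le\log\frac{\alpha\,Q_y(a)}{Q_z(a)}
=\sum_{t:\,k_t>0}k_t\log\frac{yBt^T}{zBt^T}-\alpha\sum_{t\in\cT}(\mu_{y,t}-\mu_{z,t})+o(\alpha).
\]
The right-hand side is $\alpha(I_z(x)-I_y(x))+o(\alpha)$. With $u=me^{-\alpha I_y(x)}$ and $v=ne^{-\alpha I_z(x)}$, the largest term is thus at most $e^{o(\alpha)}\min(u,u^2/v)$. By (ii), the choice of the pair of frames and \eqref{eq:kappa}, we have $u\le e^{-\delta\alpha}\sqrt{\max(1,v)}$. Hence $\min(u,u^2/v)\le e^{-\delta\alpha}$. \qed

\subsection{Proof of Proposition~\ref{prop:rate}: the error exponent}\label{app:rate}

We use the usual reduction to testing one node. Given an estimator $\hat Z$, define an oracle guess of $Z_i$ as follows: permute the columns of $\hat Z$ to match $(Z_j)_{j\ne i}$ as well as possible, and return row $i$. The guess is arbitrary if $\hat K\ne K$.

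With probability $1-O(e^{-cn})$, every bulk type has at least $\beta_{\min}n/2$ nodes. Every non-trivial permutation of the columns then changes at least that many rows of $Z$. If in addition $\MisC(\hat Z,Z)\le\beta_{\min}n/5$, all the oracle guesses use the optimal permutation. So on this event the number of wrong guesses is always at most $5\,\MisC(\hat Z,Z)/\beta_{\min}$. Writing $\eta_n$ for the Bayes error in guessing $Z_1$ from $\hat A$ and the other types, we obtain
\[
n\eta_n\le C\,\bE[\MisC(\hat Z,Z)]+O(ne^{-cn}).
\]
The last term is negligible, because $R_n\ge ne^{-C\alpha}$ and $\alpha=o(n)$.

Let $z,z'$ attain the maximum in $R_n$. Let $\mathcal X$ be the compact convex set of vectors $x$ with $0\le x_t\le\max(\mu_{z,t},\mu_{z',t})$, and $x_t=0$ whenever $\mu_{z,t}\mu_{z',t}=0$. W.h.p.\ the other nodes have type proportions $\beta+o(1)$. Consider the event that node $1$ has no loop, $\lfloor\alpha x_t\rfloor$ neighbours of each type $t\in\cT$, and no other neighbour. By Stirling's formula, given such types and $Z_1=z$, it has probability $e^{-\alpha I_z(x)+o(\alpha)}$, uniformly in $x\in\mathcal X$. The same holds for $z'$. Therefore
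\[
n\eta_n\ge e^{-o(\alpha)}\max_{x\in\mathcal X}\min\big(n_ze^{-\alpha I_z(x)},\,n_{z'}e^{-\alpha I_{z'}(x)}\big).
\]
The functions $I_z$ and $I_{z'}$ are convex and continuous on $\mathcal X$, and $\mathcal X$ contains the minimizers in \eqref{eq:D}. By the minimax theorem, applied to the logarithms, the maximum equals
\[
\inf_{0<s<1}n_z^{1-s}n_{z'}^se^{-\alpha D_s(z,z')}=R_n .
\]
This completes the proof. \qed

\end{document}
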